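# HALKIN'S THEOREM FOR ELLIPTIC EQUATIONS: A SHARP REGULARITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For an ODE on an infinite horizon, Halkin proved Pontryagin's principle with no assumption at infinity. The corresponding question is studied for $\Delta x=A(x,z)+u$, $a\le u\le b$, on any domain in $\mathbf R^r$, $r\ge2$, for controls that are optimal against compactly supported changes. If the equation is linear with an analytic coefficient, the principle holds whenever the optimal control has local $L^1$ modulus of continuity $O(|\log t|^{-p})$ with $p>r-1$. It can fail when $p=r-1$, even at the unique global minimum of a convex problem for Poisson's equation. For semilinear equations, it holds for controls that are piecewise continuous on Lipschitz pieces. In the plane it also holds when $p>3$, so in particular for all controls of bounded variation.

## 1. Introduction.

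Consider the control problem (CP):

$$\mathrm{MIN}_{x,u}\int_E f(x(z),u(z),z)\,dz\quad\text{subject to}\quad \Delta x=A(x,z)+u,\qquad u(z)\in[a,b].$$

Here $a<b$, and $E\subset\mathbf R^r$ is open and connected, possibly unbounded. The integral need not converge. A feasible pair is *finitely optimal* if its cost cannot be lowered by changing state and control on a compact subset of $E$. Every minimum with finite cost has this property, whatever conditions are imposed on $\partial E$ or at infinity.

For an ODE on $[0,\infty)$, Halkin (1974) showed that such optimality already implies Pontryagin's principle with a nonzero multiplier. No discount factor, growth condition or constraint qualification is needed. Later work, such as Aseev and Kryazhimskiy (2004) and Khlopin (2019), adds boundary conditions at infinity to this theorem.

Craven (2008) considered noncompact domains in $\mathbf R^r$ and operators such as the Laplacian. His results require a discount factor, a surjective linearization, and the existence of a costate. He proposed to obtain the costate as a limit from truncated domains, and noted that a suitable limit need not exist. Casas and Kunisch (2026) treat discounted parabolic problems on an unbounded time interval.

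Halkin's proof fixes the state at time $T$, normalizes the multiplier at time $0$, and lets $T\to\infty$. Two obstacles arise when $r\ge2$. Fixing the state outside a compact set is a constraint of infinite codimension, so the usual theory (Li and Yong, 1995) does not supply a multiplier. Also, a bound for a solution of the adjoint equation on one ball gives no bound elsewhere.

It is shown here that the answer depends on the regularity of the optimal control, and the critical regularity is found for linear equations with an analytic coefficient. The reason is as follows. A sequence of approximate costates can only escape to infinity by oscillating rapidly. The minimum condition then makes the control oscillate too, and a modulus of continuity limits the room available for this.

Several ideas come from harmonic function theory. Logunov and Malinnikova (2016) and Lin and Lin (2022) proved Harnack inequalities for solutions with exactly the same zero set. Here the sign is prescribed only up to an integral error, by a measurable control. The iteration over levels, and the exponent $r-1$, go back to Domar's (1957) theorem on subharmonic minorants. Complexification is used as in Donnelly and Fefferman (1988), and layers of stable growth as in Logunov (2018). The counterexample uses Runge's pole pushing (see Gardiner, 1995).

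The results are stated in Section 2 and proved in Sections 4 and 5. The lemmas are proved in Section 6.

## 2. Hypotheses and results.

Let $r\ge2$. A pair $(x,u)$ is *feasible* if $u:E\to[a,b]$ is measurable, $x$ is locally bounded, and the state equation holds in distributions. Assume that:

(a) $A$ and $f$ are measurable in $z$, $A$ is $C^2$ in $x$, and $f$ is $C^1$ in $x$. For bounded $x$ and for $z$ in compact subsets of $E$, the functions $A,A_x,A_{xx},f,f_x$ are bounded, and $f$ is uniformly Lipschitz in $u$.

(b) $(\bar x,\bar u)$ is feasible, and $\int_E[f(x,u,z)-f(\bar x,\bar u,z)]dz\ge0$ for each feasible pair that agrees with $(\bar x,\bar u)$ outside a compact subset of $E$.

No convexity of $f$ is assumed. *Pontryagin's principle* holds if there are $\lambda_0\in\{0,1\}$ and $\lambda\in W^{2,r}_{\rm loc}(E)$, not both zero, with

$$\Delta\lambda=A_x(\bar x,z)\lambda+\lambda_0f_x(\bar x,\bar u,z),\tag{1}$$

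$$\lambda_0f(\bar x(z),v,z)+\lambda(z)v\ \to\ \text{MIN over }v\in[a,b]\text{ at }v=\bar u(z),\quad\text{for almost all }z.\tag{2}$$

Two regularity conditions on $\bar u$ will be used.

(M$_p$) For each compact $K\subset E$ and all small $\xi\in\mathbf R^r$,
$$\int_K|\bar u(z+\xi)-\bar u(z)|\,dz\le C_K\big|\log|\xi|\big|^{-p}.$$

(P) Up to a null set, $E$ is covered by a locally finite family of Lipschitz domains $P_i\Subset E$, on each of which $\operatorname{ess\,sup}\bar u<b$ or $\operatorname{ess\,inf}\bar u>a$.

Controls locally in $BV$, or in $W^{s,1}$ for some $s>0$, satisfy (M$_p$) for every $p$. Condition (P) holds if $\bar u$ is uniformly continuous on each piece of a locally finite partition into Lipschitz domains $\Subset E$, since each piece can be covered by smaller ones.

**Theorem 1.** *Assume (a), (b), and one of the following:*

*(i) $A(x,z)=V(z)x+A_0(z)$ with $V$ real analytic, and (M$_p$) holds for some $p>r-1$;*

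*(ii) (P) holds;*

*(iii) $r=2$, and (M$_p$) holds for some $p>3$.*

*Then Pontryagin's principle holds at $(\bar x,\bar u)$.*

**Theorem 2.** *For each $r\ge2$ there are $\psi\in C_c^\infty(\mathbf R^r)$, a smooth $W>0$, and $x_d\in C^1(\mathbf R^r)$ such that the convex problem*

$$\mathrm{MIN}\int_{\mathbf R^r}\big[\psi u+W(x-x_d)^2\big]dz\quad\text{subject to}\quad\Delta x=u,\quad|u|\le1$$

*has a unique global minimum $(\bar x,\bar u)$ among all feasible pairs, $\bar u$ satisfies (M$_{r-1}$), and Pontryagin's principle fails at $(\bar x,\bar u)$.*

Thus Halkin's theorem is false for measurable controls in every dimension $r\ge2$, and the range of $p$ in (i) is exact.

**Remark.** As in Halkin's theorem, no boundary condition on $\lambda$ is asserted. The proofs use that the state is scalar and that the control acts throughout $E$. For nonlinear $A$, the sufficiency of (M$_p$) is left open when $r=2$ and $1<p\le3$, and when $r\ge3$ and $p>r-1$.

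## 3. Truncated domains.

Write $V=A_x(\bar x,\cdot)$, $L=\Delta-V$ and $\bar f_x=f_x(\bar x,\bar u,\cdot)$. Let $\Phi$ be the fundamental solution of $\Delta$, and fix a ball $B_0\Subset E$. The letters $C,c$ denote positive constants. For $\lambda\in W^{2,r}_{\rm loc}(E)$, define the *residual*

$$\mathcal E_K(\lambda):=\|L\lambda\|_{L^r(K)}+\int_K\max_{v\in[a,b]}\lambda(\bar u-v)\,dz .$$

The integrand equals $\lambda^+(\bar u-a)+\lambda^-(b-\bar u)$. Call $\lambda\ne0$ *abnormal* if all its residuals vanish. This means that (1) and (2) hold with $\lambda_0=0$.

The first lemma replaces Halkin's finite-dimensional compactness.

**Lemma 1: Bounds on truncated domains.** *Assume the hypotheses of Theorem 1. For each compact $K\subset E$ there are compact sets $K\cup\bar B_0\subset K_0\subset K_1\subset\cdots$, all lying in one compact subset of $E$, and constants $C_j\ge1$, such that for all $\lambda$*

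$$\sup_{K_j}|\lambda|\le C_j\Big(\sup_{B_0}|\lambda|+\mathcal E_{K_{j+1}}(\lambda)\Big).\tag{3}$$

*In cases (ii) and (iii), $\log C_j=o((3/2)^j)$.*

**Lemma 2: Inward variation.** *Assume also that no abnormal $\lambda$ exists. For each compact $K\subset E$ there is $Y$, with compact support in $E$ and $\Delta Y\in L^\infty$, for which*

$$w:=\min(\bar u+LY-a,\ b-\bar u-LY)$$

*satisfies $w\ge0$ on $E$ and $w\ge c$ on $K$. In cases (ii) and (iii), also $Y^2\le Cw$.*

Let $L^\infty_c$ denote the bounded functions with compact support in $E$. A *variation with source* $g\in L_c^\infty$ consists of $y\in L_c^\infty$ with $\Delta y\in L^\infty$, finitely many measurable $v_i:E\to[a,b]$, and $0\le\theta_i\in L_c^\infty$, such that

$$Ly=\sum_i\theta_i(v_i-\bar u)+g .$$

Its *cost* is
$$\int_E\Big[\bar f_xy+\sum_i\theta_i\big(f(\bar x,v_i,z)-f(\bar x,\bar u,z)\big)\Big]dz.$$

**Lemma 3: Linearized optimality.** *Under the hypotheses of Lemma 2, every variation with source $0$ has nonnegative cost.*

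In cases (i) and (iii), Lemma 1 rests on the next three lemmas.

**Lemma 4: One variable.** *Let $N\ge1$. Let $G$ be holomorphic for $|\zeta|<20$, with $|G|\le e^N$, and with $|G(t_0)|\ge e^{-N}$ for some $t_0\in I:=[-2,2]$. Then:*

*(α) $\int_I\big|\log|G|\big|\,dt\le CN$.*

*(β) For $0<\delta\le1$ and $\Lambda>0$, the set of $t\in I$ with $\sup_{|\zeta|\le\delta}|G(t+\zeta)|>e^\Lambda|G(t)|$ has measure at most $CN\delta/\Lambda$.*

*(γ) Suppose that $G(0)=1$, and $|G|\le e^{-\eta N}$ on a subinterval of $[-1,1]$ of length $1/4$, where $\eta>0$. Then $|G'|\ge\epsilon N|G|$ on a subset of $I$ of measure at least $\epsilon$, where $\epsilon=\epsilon(\eta)>0$.*

**Lemma 5: Growth on a small scale.** *Let $G$ be holomorphic in the ball of radius $30$ in $\mathbf C^r$, with $G(0)=1$ and $|G|\le e^N$. Let $|G|\le e^{-\eta N}$ on some real ball of radius $1/4$ in $B_1\subset\mathbf R^r$. There are $\epsilon,C_*>0$, depending only on $r,\eta$, with the following property. For each $T\ge1$ and all large $N$, there are at least $cN^r$ disjoint real balls $B(z,2T/N)\subset B_3$ for which $H(\zeta):=G(z+\zeta/N)/G(z)$ satisfies*

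$$|G(z)|\ge e^{-C_*N},\qquad|\nabla H(0)|\ge\epsilon,\qquad\sup_{B_{2T}}|H|\le C .$$

*Here $c$, $C$ and the lower bound on $N$ depend only on $r,\eta,T$.*

**Lemma 6: Harnack inequality.** *Assume (M$_p$) with $\beta:=(p-r+1)/r>0$, and let $V$ be real analytic or $r=2$. Let $K\subset E$ be compact. For each small $R$ there is $C$ such that, whenever $B(z_0,R)\subset K$ and $0<t<R/2$,*

$$\sup_{B(z_0,R-t)}|\lambda|\le\exp\exp(Ct^{-1/\beta})\Big(\sup_{B(z_0,R/2)}|\lambda|+\mathcal E_{B(z_0,R)}(\lambda)\Big).$$

## 4. Construction of the costate.

*Proof of Theorem 1.* If an abnormal $\lambda$ exists, take $\lambda_0=0$. Otherwise, let $\Psi(g)$ be the infimum of the costs of variations with source $g$. By Lemma 3, $\Psi(0)=0$.

Let $g$ be supported in $K$, with $|g|\le c$, where $c$ and $Y$ come from Lemma 2. Then $v:=\bar u+LY-g$ lies in $[a,b]$, and $LY=(v-\bar u)+g$. Hence $\Psi(g)\le C_K\|g\|_\infty$ for all $g$ supported in $K$.

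Variations can be added and multiplied by positive numbers, so $\Psi$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\Lambda\le\Psi$ on $L^\infty_c$. Using the variations $\pm y$ with no $\theta_i$,

$$\Lambda(Ly)=\int\bar f_xy\,dz,\qquad|\Lambda g|\le C_K\|g\|_\infty.\tag{4}$$

This functional has a density. Let $g$ be supported in $K$, and take $\chi\in C_c^\infty(E)$ equal to $1$ near $K$. Put $y=\chi\,(\Phi*g)$. For fixed $q>r$, both $\|y\|_\infty$ and $\|Ly-g\|_\infty$ are at most $C\|g\|_q$. By (4), $|\Lambda g|\le C\|g\|_q$. Thus $\Lambda g=\int\lambda g$ with $\lambda\in L^{q'}_{\rm loc}$.

Now (4) gives (1) with $\lambda_0=1$, and elliptic regularity gives $\lambda\in W^{2,r}_{\rm loc}$. Finally, take $y=0$ and $g=-\theta(v-\bar u)$, with $v$ constant. Then $\Lambda\le\Psi$ gives

$$\int\theta\,\big[f(\bar x,v,z)-f(\bar x,\bar u,z)+\lambda(v-\bar u)\big]dz\ge0\qquad(0\le\theta\in L_c^\infty).$$

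Letting $v$ range over a countable dense set proves (2). □

## 5. A minimum with no costate.

Let $Z_\infty=\{te_1:t\ge0\}$, and $w_i=2^{-i}/100$ for $i\ge1$.

**Lemma 7: Harmonic functions in tubes.** *There are open sets $Z_i$, within distance $14w_i$ of the ray $2^{-i}e_2+Z_\infty$, and harmonic functions $\mu_i$ on $\mathbf R^r$, such that*

$$|Z_i|\le C2^{-i(r-1)},\qquad\sup_{Z_i^c}|\mu_i|+\int_{Z_i^c}|\mu_i|\le2^{-i-1},\qquad\sup_{B_R}|\mu_i|\le\exp\exp(C_R2^i).$$

*Moreover $\mu_i(\zeta_i)\to\infty$ for some points $\zeta_i\in Z_i$ with $\zeta_i\to0$.*

*Proof of Theorem 2.* The tubes $Z_i$ have disjoint closures. The function $\mu:=1+\sum\mu_i$ is harmonic on the connected set $\mathbf R^r\setminus Z_\infty$. It is at least $\frac12$ outside the tubes, and it is unbounded near $0$.

Take $\chi\in C_c^\infty(\{z_2<-1\})$, with $0\le\chi\le1$ and $\chi=1$ on a ball $B$. Define

$$\psi=-\chi\mu,\qquad\bar u=0\ \text{ on }B,\qquad\bar u=-\operatorname{sign}\mu\ \text{ elsewhere}.$$

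Let $x_d=\bar x$ be a solution of $\Delta\bar x=\bar u$. Put $\nu_j=1+\sum_{i\le j}\mu_i$. Choose $W$ growing so fast that $(|\nu_j|+|\nabla\nu_j|)W^{-1/2}\in L^2$ for every $j$.

*Optimality.* Let $(x,u)$ be feasible with finite cost, and put $y=x-\bar x$. For standard cutoffs $\chi_R$, as $R\to\infty$,

$$\int\chi_R\nu_j(u-\bar u)=\int y\,(2\nabla\chi_R\cdot\nabla\nu_j+\nu_j\Delta\chi_R)\to0 .$$

Almost everywhere, $(\psi+\mu)(u-\bar u)\ge0$. Outside $Z^j:=\bigcup_{i>j}Z_i$, the function $\mu-\nu_j$ has $L^1$ norm at most $2^{-j}$. On $Z^j$, $\psi=0$ and $|\nu_j|\le3/2$. Therefore

$$\int\psi(u-\bar u)=\lim_{R\to\infty}\int\chi_R(\psi+\nu_j)(u-\bar u)\ge-2^{1-j}-3|Z^j| .$$

Let $j\to\infty$. The cost of $(x,u)$ exceeds that of $(\bar x,\bar u)$ by at least $\int Wy^2$.

*No multiplier.* By (1), $\lambda$ would be harmonic on $\mathbf R^r$. Since $\bar u=0$ on $B$, (2) gives $\lambda=\lambda_0\mu$ on $B$, and hence on $\mathbf R^r\setminus Z_\infty$. But $\mu$ is unbounded near $0$. So $\lambda_0=0$ and $\lambda=0$.

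*Modulus of continuity.* Almost everywhere, $\bar u=-1+1_B+2\sum1_{X_i}$, where $X_i=Z_i\cap\{\mu<0\}$. For a function $\mu$ harmonic in $B_{3\rho}$, the nodal estimate of Donnelly and Fefferman (1988) and Lin (1991) states that

$$\mathcal H^{r-1}(\{\mu=0\}\cap B_\rho)\le C\rho^{r-1}\Big(1+\log\frac{\sup_{B_{3\rho}}|\mu|}{\sup_{B_\rho}|\mu|}\Big).$$

Cover $Z_i\cap B_{R+1}$ by $C_R2^i$ balls of radius $15w_i$, centred on the $i$th ray. Each contains a point where $\mu\ge\frac12$. Each tripled ball avoids $Z_\infty$, and meets no tube except $Z_i$ and $Z_{i+1}$. So $X_i$ has perimeter at most $\exp(C_R2^i)$ in $B_{R+1}$. Hence

$$\int_{B_R}|\bar u(z+\xi)-\bar u(z)|dz\le C|\xi|+C\sum_i\min\big(|\xi|e^{C_R2^i},\,2^{-i(r-1)}\big).$$

Use the first bound when $e^{C_R2^i}\le|\xi|^{-1/2}$, and the second otherwise. The sum is $O(|\log|\xi||^{1-r})$. □

## 6. Proofs of Lemmas.

Lemmas 4–6 are proved first, since Lemma 1 uses them.

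**Proof of Lemma 4.** By Jensen's formula and Harnack's inequality,

$$G=e^g\prod_{i=1}^n(\zeta-\alpha_i),\qquad n\le CN,\qquad|\operatorname{Re}g|+|g'|\le CN\ \text{ for }|\zeta|\le4,$$

where the $\alpha_i$ are the zeros in $|\zeta|\le8$. This gives (α).

(β) Move each zero $\alpha$ a distance $\delta$ further from the real axis, to $\alpha'$. For $|\zeta|\le\delta$ and $s=|t-\operatorname{Re}\alpha|$,

$$\log\Big|1+\frac{\zeta}{t-\alpha}\Big|\le\operatorname{Re}\frac{\zeta}{t-\alpha'}+\frac{C\delta^2}{\delta^2+s^2}+\log^+\frac\delta s .$$

This is immediate if $|t-\alpha|<\delta$. Otherwise it follows from $\log|1+\omega|\le\operatorname{Re}\omega+|\omega|^2/2$. The last two terms have integral $O(\delta)$ in $t$.

The real and imaginary parts of $1/(t-\alpha')$ are multiples of conjugate Poisson and Poisson kernels. By the weak $(1,1)$ bound for the Hilbert transform, $|\sum_i(t-\alpha_i')^{-1}|>\sigma$ on a set of measure at most $Cn/\sigma$. Sum over the zeros, add the contribution $CN\delta$ from $g$, and use Chebyshev's inequality.

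(γ) Reflect the $\alpha_i$ into the closed lower half-plane. This gives $\tilde G$, with $|\tilde G|=|G|$ on $I$. Put $U(t,s)=N^{-1}\log|\tilde G(t+is)|$. In the upper half-disc of radius $2$, $U_s$ is a bounded function plus $N^{-1}$ times a sum of $n$ positive kernels of mass $\pi$. So, for some absolute constant $\kappa$,

$$U_s+\kappa\ge1,\qquad\int_{-1}^1|U_s(t,s)|dt\le C\quad(0<s<1).$$

The function $U_s+\kappa+iU_t$ is holomorphic. Its argument $\vartheta$ is harmonic, with $|\vartheta|<\pi/2$. Almost everywhere on $I$, $|\vartheta|\le|G'|/(N|G|)$.

Suppose that the conclusion fails for a small $\epsilon$. Estimating harmonic measure gives $|\vartheta(t,s)|\le\epsilon+C\epsilon/s+Cs$ for $|t|\le1$. Fix $s=\sqrt\epsilon$. Then $|U_t|\le Cs(U_s+\kappa)$, so $U(\cdot,s)$ has oscillation at most $Cs$ on $[-1,1]$.

But $U(0,s)\ge-Cs$, while the mean of $U(\cdot,s)$ over the given subinterval is at most $-\eta+Cs$. Thus $\eta\le C\sqrt\epsilon$, which is false for small $\epsilon$. □

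**Proof of Lemma 5.** Apply Lemma 4 on lines through $0$. By (α), $\int_{B_2}|\log|G||\le CN$. A fixed proportion of these lines meet the given ball in a segment of length at least $1/4$. By (γ), $|\nabla G|\ge\epsilon N|G|$ on a subset of $B_2$ of measure at least $c_0=c_0(r,\eta)$. For large $C_*$, the part $X$ of this subset where $|G|\ge e^{-C_*N}$ has measure at least $c_0/2$.

Call a unit vector $e$ *good* for $z\in X$ if

$$|G(z+\zeta e)|\le e^\Lambda|G(z)|\qquad(\zeta\in\mathbf C,\ |\zeta|\le32rT/N).$$

For fixed $e$, apply (β), with $C_*N$ in place of $N$, on each line parallel to $e$ that meets $X$. The points for which $e$ is not good have measure at most $CC_*T/\Lambda$. Choose $\Lambda$ to make this at most $c_0/8$. By Fubini's theorem, there is $X'\subset X$, with $|X'|\ge c_0/4$, at whose points at least half of all directions are good.

Let $z\in X'$, and expand $H=\sum H_k$ in homogeneous polynomials. Cauchy's estimate gives $|H_k(e)|\le e^\Lambda(32rT)^{-k}$ for good $e$. The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial of degree $k$ and measurable $S\subset B_1$,

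$$\sup_{B_1}|H_k|\le(4r|B_1|/|S|)^k\sup_S|H_k| .$$

Take $S$ to be the cone over the good directions. Then $|H_k|\le e^\Lambda(4T)^{-k}$ on $B_1$, so $|H|\le2e^\Lambda$ on $B_{2T}$. A maximal $4T/N$-separated subset of $X'$ supplies the centres. □

**Proof of Lemma 6.** Take $z_0=0$. For small $R$, the Dirichlet problem for $L$ in $B_R$ has a bounded solution operator from $L^r$ to $L^\infty$. After subtracting a particular solution and scaling, it suffices to bound a function $\mu$ with

$$L\mu=0\text{ in }B_R,\qquad|\mu|\le1\text{ on }B_{R/2},\qquad\int_{B_R}\big[\mu^+(\bar u-a)+\mu^-(b-\bar u)\big]\le1.\tag{5}$$

All constants below are independent of $\mu$.

*Step 1: an analytic amplitude.* If $V$ is analytic, put $G=\mu$.

Otherwise $r=2$, and the similarity principle (Vekua, 1962) is used. Take a solution $\varphi$ of $L\varphi=0$ in $B_R$, with $\frac12\le\varphi\le2$ and bounded gradient. Let $\tilde\mu$ be the stream function of the divergence-free field $\varphi^2\nabla(\mu/\varphi)$, with $\tilde\mu(0)=0$. Then $Q=\mu+i\tilde\mu/\varphi$ satisfies $\bar\partial Q=(\bar\partial\varphi/\varphi)\bar Q$. Hence

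$$\mu=\operatorname{Re}(e^\omega G),$$

where $G$ is holomorphic in $z_1+iz_2$, and $\omega$ is the Cauchy transform of a uniformly bounded function. So $\|\omega\|_{C^{1/2}}\le C$.

In both cases $G$ is bounded on $B_R$, $|\mu|\le C|G|$, and $|G|\le C$ on $B_{R/4}$. There is also an integer $R_0\ge30$ with this property: if $B(z,R_0\ell)\subset B_R$, then $G$ extends to the complex ball of radius $30\ell$ about $z$, with bound $C\sup_{B(z,R_0\ell)}|G|$. For analytic $V$ this is the interior analyticity estimate (Hörmander, 1963, Section 7.5). In the other case it is immediate.

*Step 2: levels.* Put $J=4R_0$ and $\eta=1/(6J)$. Take $\epsilon$ and $C_*\ge1$ from Lemma 5, and put $\theta=1/(6JC_*)$. Define

$$M_k=(1+\theta)^k,\qquad\tau_k=\sup\{\tau\le R:\ |G|\le e^{M_k}\text{ on }B_\tau\},\qquad S_k=\tau_{k+J}-\tau_k .$$

Only large $k$ are considered, so that $\tau_{k-1}\ge R/4$. Eventually $\tau_k=R$. Call $k$ *stable* if

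$$S_k\ge2R_0(\tau_k-\tau_{k-1})\qquad\text{and}\qquad S_k\ge k^{-\beta-1}.$$

Let $k$ be stable. Put $\ell=S_k/R_0$ and $N=3J\theta M_k$. Since $\tau_k<R$, there is $z_k$ with $\tau_{k-1}\le|z_k|\le\tau_k$ and $|G(z_k)|=e^{M_k}$.

The ball $B(z_k,R_0\ell)$ lies in $B_{\tau_{k+J}}$, and $M_{k+J}-M_k\le2N/3$. The ball $B(z_k,\ell)$ contains a ball of radius $\ell/4$ lying in $B_{\tau_{k-1}}$, and $M_k-M_{k-1}\ge\eta N$. So Lemma 5 applies to $G(z_k+\ell\,\cdot)/G(z_k)$. It gives $cN^r$ disjoint balls $B(z,2T\ell/N)$, with $|G(z)|\ge e^{M_k/2}$.

*Step 3: oscillation of the control.* For each such ball, $\mu(z+\ell\zeta/N)/|G(z)|$ differs on $B_{2T}$ from a real harmonic function $P$ by $o(1)$, uniformly as $k\to\infty$. For analytic $V$, this holds because its Laplacian is $O(N^{-2})$. In the other case, replace $\omega$ by $\omega(z)$. Moreover

$$|P|\le C\text{ on }B_{2T},\qquad|P(0)|\le C',\qquad|\nabla P(0)|\ge\epsilon/C',$$

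with $C'$ independent of $T$.

If $P\ge-2$ on $B_T$, or $P\le2$ on $B_T$, then $|\nabla P(0)|\le r(C'+2)/T$. Fix $T$ so large that this is impossible. The interior gradient bound for $P$ now shows that each of the balls contains two balls $B^\pm$, of radius $c\ell/N$, on which $\pm\mu\ge e^{M_k/2}$.

Since $\ell\ge ck^{-\beta-1}$, we have $e^{-M_k/2}=o(|B^\pm|)$. By (5), the mean of $\bar u$ is $a+o(1)$ on $B^+$ and $b-o(1)$ on $B^-$.

Let $n$ be large, and let $u_n$ be $\bar u$ mollified on the scale $M_n^{-1/2}$. For $k\ge n$, the oscillation of $u_n$ on $B^+\cup B^-$ is $O(M_n^{-1/2})$. Thus $\int_{B^+\cup B^-}|\bar u-u_n|\ge c(\ell/N)^r$. Summing over the balls,

$$\int_{X_k}|\bar u-u_n|\ge cS_k^r,\qquad X_k:=\{z\in B_R:\ e^{M_k/2}\le|\mu|\le e^{2M_k}\}.$$

The sets $X_k$ have bounded overlap. By (M$_p$),

$$\sum_{k\ge n,\ \text{stable}}S_k^r\le C\|\bar u-u_n\|_{L^1(B_R)}\le Cn^{-p}.$$

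Hölder's inequality on each block $2^in\le k<2^{i+1}n$ gives

$$\sum_{k\ge n,\ \text{stable}}S_k\le C\sum_{i\ge0}(2^in)^{(r-1-p)/r}\le Cn^{-\beta}.$$

*Step 4: summation.* Put $t_k=R-\tau_k$. The indices $k\ge n$ that are not stable contribute at most $2R_0t_{n-1}+Cn^{-\beta}$ to $\sum S_k$. Also

$$\sum_{k\ge n}S_k=t_n+\dots+t_{n+J-1}\ge Jt_{n+J}.$$

Hence $t_{n+J}\le\frac12t_{n-1}+Cn^{-\beta}$, and iteration gives $t_n\le Cn^{-\beta}$. So $t_n\le t$ for some $n\le Ct^{-1/\beta}$. Then $|\mu|\le Ce^{M_n}$ on $B_{R-t}$. □

**Proof of Lemma 1.** *Cases (i) and (iii).* Take a smooth connected $\Omega\Subset E$ containing $K\cup\bar B_0$, and write

$$\Omega_\sigma=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\ge\sigma\}.$$

Fix a small $R$, a much smaller $\sigma_0$, and $\gamma>0$. Put $\sigma_j=\sigma_0(j+1)^{-\gamma}$ and $K_j=\Omega_{\sigma_j}$. Applying Lemma 6 along finitely many chains of small balls in $K_1$ gives (3) for $j=0$.

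Let $z\in K_j\setminus K_0$. Take $z_0$ on the inner normal through $z$, at distance $R+\sigma_{j+1}$ from $\partial\Omega$. Then

$$B(z_0,R)\subset K_{j+1},\qquad B(z_0,R/2)\subset K_0,\qquad|z-z_0|\le R-(\sigma_j-\sigma_{j+1}).$$

Lemma 6 gives (3) with $C_j=\exp\exp(Cj^{(1+\gamma)/\beta})$. In case (iii), $\beta>1$, and the choice $\gamma<\beta-1$ gives the stated growth.

*Case (ii).* Take a connected open set $\Subset E$ containing $K\cup\bar B_0$, and let $P_1,\dots,P_n$ be the pieces meeting it. The interior $\Omega$ of $\bigcup\bar P_i$ is connected and contains that set. Define $\Omega_\sigma$ as before, and fix $z_i\in P_i$.

The local maximum principle (Gilbarg and Trudinger, 2001, Theorem 9.20) states that, for every $s>0$,

$$\sup_{B_\rho}\lambda^\pm\le C_s\Big[\Big(\rho^{-r}\int_{B_{2\rho}}(\lambda^\pm)^s\Big)^{1/s}+\rho\|L\lambda\|_{L^r(B_{2\rho})}\Big].\tag{6}$$

Let $B(z,8\rho)\subset P_i$. By (P), the residual controls the integral of $\lambda^+$ or of $\lambda^-$ on this ball. So (6) bounds $\lambda$ on one side in $B(z,4\rho)$. Add a constant, and apply Harnack's inequality with a right-hand side (ibid., Theorems 9.20 and 9.22), to get

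$$\sup_{B(z,\rho)}|\lambda|\le C\big(|\lambda(z)|+\rho^{-r}\mathcal E_{B(z,8\rho)}(\lambda)\big).\tag{7}$$

Let $z\in P_i\cap\Omega_{\sigma/2}$, and put $d=\operatorname{dist}(z,\partial P_i)$. Since $P_i$ is Lipschitz, there is a curve from $z$ to $z_i$ whose point at arc length $t$ is at distance at least $c(t+d)$ from $\partial P_i$. That point is at distance at least $\max(\sigma/2-t,ct)\ge c'\sigma$ from $\partial\Omega$.

Apply (7) along this curve, with $16\rho$ equal to the distance to $\partial P_i$. It takes $O(1+|\log d|)$ balls, all lying in $\Omega_{\kappa\sigma}$ for a fixed $\kappa<1/2$. Thus, for some $m\ge1$,

$$|\lambda(z)|\le Cd^{-m}\,\Theta,\qquad\Theta:=\max_i|\lambda(z_i)|+\mathcal E_{\Omega_{\kappa\sigma}}(\lambda).$$

Since $\int_{P_i}d^{-1/2}<\infty$, (6) with $s=1/(2m)$ gives

$$\sup_{\Omega_\sigma}|\lambda|\le C\sigma^{-2mr}\,\Theta.\tag{8}$$

Choose $\sigma_0$ so that $K$, $\bar B_0$ and the $z_i$ lie in one component of the interior of $\Omega_{\sigma_0}$. Then

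$$\max_i|\lambda(z_i)|\le C\Big(\sup_{B_0}|\lambda|+\mathcal E_{\Omega_{\kappa\sigma_0}}(\lambda)\Big).$$

Otherwise (8) and elliptic compactness would give a solution of $L\lambda=0$ on that component, vanishing on $B_0$ but not at every $z_i$. This contradicts unique continuation for bounded potentials. Now (3) holds with $K_j=\Omega_{\kappa^j\sigma_0}$ and $C_j=C^{j+1}$. □

**Proof of Lemma 2.** There is a compact $K^*$ with $\sup_{B_0}|\lambda|\le C\mathcal E_{K^*}(\lambda)$ for all $\lambda$. If not, some sequence has $\sup_{B_0}|\lambda_n|=1$ and residuals tending to zero on every compact set. By Lemma 1 and elliptic estimates, a subsequence converges locally uniformly to an abnormal $\lambda$.

Apply Lemma 1 to $K\cup K^*$, and put $g_j=1_{K_j}(\frac{a+b}2-\bar u)$. With $D_j=CC_j$,

$$\int g_j\lambda\le D_j\,\mathcal E_{K_{j+1}}(\lambda)\qquad(\lambda\in C_c^\infty(E)).$$

Consider the distributions $Ly-D_j(v-\bar u)$, where $y$ and $v-\bar u$ vanish outside $K_{j+1}$, $\|y\|_{r'}\le D_j$, and $v(z)\in[a,b]$. They form a weakly compact convex set, whose support function is the right-hand side above. By separation, $g_j$ belongs to this set.

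For the corresponding $y$, put $y_j=y/(1+D_j)$. Then $\bar u+Ly_j\in[a,b]$, and on $K_j$ its distance from both endpoints is at least $c/C_j$. Elliptic regularity bounds $\|y_j\|_\infty$ uniformly in $j$.

In case (i), take $Y=y_0$. Otherwise take $Y=\sum\epsilon_jy_j$, where $\epsilon_j=\exp(-(3/2)^j)$. Since $\sum\epsilon_j<1$, concavity gives $w\ge0$, and $w\ge c\epsilon_j/C_j$ on $K_j$. On $K_j\setminus K_{j-1}$, only terms of index at least $j-1$ are present. There,

$$Y^2\le C\epsilon_{j-1}^2=C\epsilon_j^{4/3}\le C\epsilon_j/C_j\le Cw .$$

The bound is immediate on $K_0$, and $Y=0$ outside $\bigcup K_j$. □

**Proof of Lemma 3.** Take $\chi\in C_c^\infty(E)$ equal to $1$ near the supports of $y$ and the $\theta_i$. Let $K=\operatorname{supp}\chi$, and take $Y,w$ from Lemma 2. Fix $\delta\in(0,1)$. For small $\epsilon$, let $v_i^\epsilon$ be the projection of $v_i$ on $[a+\sqrt\epsilon,b-\sqrt\epsilon]$.

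By Lyapunov's convexity theorem, there are disjoint sets $S_i\subset\operatorname{supp}\theta_i$ with $1_{S_i}$ as close to $\epsilon\theta_i$ in the weak\* topology as desired. Put

$$\rho=\sum_i(1_{S_i}-\epsilon\theta_i)(v_i^\epsilon-\bar u).$$

Convolution with $\Phi$ is compact from $L^\infty(K)$ to $C^1(K)$. So the sets can be chosen with $\|\Phi*\rho\|_{C^1(K)}\le\epsilon^2$, $|S_i|\le C\epsilon$, and

$$\Big|\int(1_{S_i}-\epsilon\theta_i)\big(f(\bar x,v_i,z)-f(\bar x,\bar u,z)\big)\Big|\le\epsilon^2 .$$

Define

$$x=\bar x+\epsilon y+\chi\,(\Phi*\rho)+\epsilon\delta Y,\qquad u=\Delta x-A(x,z).$$

The Taylor remainder of $A$ is zero in case (i). Otherwise it is at most $C\epsilon^2(1_K+Y^2)\le C\epsilon^2w$. Hence

$$u=\bar u+\sum_i1_{S_i}(v_i^\epsilon-\bar u)+\epsilon\delta LY+e,\qquad|e|\le C\epsilon^{3/2}w .$$

On $S_i$, $u=v_i^\epsilon+O(\epsilon)$. Elsewhere, $\bar u+\epsilon\delta LY$ lies in $[a+\epsilon\delta w,\,b-\epsilon\delta w]$. So, for small $\epsilon$, the pair $(x,u)$ is feasible. It agrees with $(\bar x,\bar u)$ outside a compact set.

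By (a), its cost exceeds that of $(\bar x,\bar u)$ by $\epsilon$ times the cost of the variation, plus $O(\epsilon\delta)+o(\epsilon)$. Use (b), divide by $\epsilon$, and let $\epsilon\to0$ and then $\delta\to0$. □

**Proof of Lemma 7.** Fix $i$, and write $w=w_i$. Let $n=n_*+2i$, where $n_*$ is a large even number depending on $r$. Put

$$\rho_k=\frac{w}{1+kw},\qquad p_0=2^{-i}e_2,\qquad p_{k+1}=p_k+\rho_ke_1,\qquad n_k=10^kn .$$

Let $\zeta$ be the complex number formed from the first two coordinates of $z-p_0$. Start from

$$\phi_0=(7w)^{n+r-2}\operatorname{Re}(\zeta^n)\,|z-p_0|^{2-r-2n}.$$

Suppose that $\phi_k$ is harmonic off $p_k$, vanishes at infinity, and satisfies $|\phi_k|\le e^{2n_k}$ outside $B(p_k,\rho_k)$. This holds for $k=0$, since $7<e^2$.

Expand $\phi_k$ in exterior spherical harmonics about $p_{k+1}$. The term of degree $l$ is bounded by

$$C(l+1)^re^{2n_k}\big(2\rho_k/|z-p_{k+1}|\big)^{l+r-2}.$$

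Let $\phi_{k+1}$ be the sum of the terms with $l\le n_{k+1}$. Outside $B(p_{k+1},\rho_{k+1})$, it is bounded by $Cn_{k+1}^{r+1}e^{2n_k}4^{n_{k+1}}\le e^{2n_{k+1}}$. So the construction continues. The omitted terms give

$$|\phi_{k+1}-\phi_k|\le e^{-n_k}\big(4\rho_k/|z-p_{k+1}|\big)^{r+1}\qquad(|z-p_{k+1}|\ge4\rho_k).\tag{9}$$

Since $|p_k|\ge\log(1+kw)$, there is $k_R\le C_R/w$ with $|p_k|\ge R+1$ for all $k\ge k_R$. So $\phi_k$ converges to a function $\mu_i$ harmonic on $\mathbf R^r$, and

$$\sup_{B_R}|\mu_i|\le e^{2n_{k_R}}+1\le\exp\exp(C_R2^i).$$

Put $Z_i=B(p_0,14w)\cup\bigcup_kB(p_{k+1},4\rho_k)$. Then $|Z_i|\le C\sum\rho_k^r\le Cw^{r-1}$. Outside $Z_i$, $|\phi_0|\le2^{-n}(14w/|z-p_0|)^{r+1}$. With (9), this bounds both the supremum and the integral of $|\mu_i|$ there by $C2^{-n}$.

Finally, at $\zeta_i=p_0-5we_1$, (9) gives $\mu_i(\zeta_i)\ge(7/5)^n-1$. □
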